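# A Short Proof of Safe State Abstraction for Programmable Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Andre and Russell gave conditions under which each part of their three-part value decomposition may ignore features of the state without losing hierarchical optimality. We give a short proof of this safety theorem, in their setting of finite discounted programs that cannot run forever without acting. The proof consists of two passes over the hierarchy and a dimension count.

Their companion claim, that the PHAM-SA learning algorithm converges, does not hold for ordinary schedules. Under the factored transition condition that they allow, we give an example in which it fails with positive probability for all nonincreasing, vanishing, nonsummable learning rates and all exploration rules that give every choice positive probability. We prove that a variant with the same tables converges, provided the program is nonrecursive, each of its loops contains an action, and exploration can reach every choice.

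## 1 Introduction

A cook uses one routine for chopping onions whatever dish they are meant for, although the dish determines how much the onions are worth. State abstraction lets a learning agent make the same economy. An abstraction is *safe* if the agent's best behavior survives it.

In hierarchical reinforcement learning, behavior is constrained by a partial program, as in the HAMs of Parr and Russell [10]. Dietterich [5] proved abstractions safe for MAXQ with respect to *recursive* optimality, in which a subroutine disregards its caller. Andre and Russell [1] added a third value component, the reward earned after the subroutine returns. This let them aim for *hierarchical* optimality, the best behavior that the program permits. Marthi, Russell and Andre [9] later studied compact representations of the third component.

The central result of [1] is its Theorem 3: for an optimal policy, solutions of the abstracted equations add up to a solution of the ordinary Bellman equation. We prove it in full, and add existence and uniqueness. Dietterich's analysis begins by showing that the true values fit in the abstract tables. We begin instead with an arbitrary solution and show that it equals the true values, so that representability comes as a by-product. No fixed-point or stochastic approximation theorem is needed. The proofs are omitted from [1], and we have not seen Andre's thesis [2], so we cannot compare with it line by line.

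Sections 2 and 3 fix the model and the decomposition, and Section 4 proves the safety theorem. The remaining sections concern the learning claim, Theorem 5 of [1], which we do not prove as stated. Section 5 proves convergence for a modified algorithm, and Section 6 shows why a modification is needed.

## 2 Background

Running a PHAM program in an MDP gives a process on *joint states* $\omega$, each comprising an environment state and a machine state. There are finitely many joint states and choices, rewards are bounded, and the discount factor is $\beta<1$. A *pair* $(\omega,a)$ is a choice state together with a choice available there. With the conventions of [1], there are three kinds of move.

- A *primitive* choice $a\in A_p$ runs for zero or more time steps and earns discounted reward with mean $\bar r(\omega,a)$. It ends at a choice state or exit state of the same subroutine invocation.
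- A *call* moves instantly to the callee's first choice state $i_a(\omega)$.
- An exit state $e$ moves instantly to a choice state $o(e)$ of the caller. Exit from the root ends the episode.

The program cannot run forever without acting. Thus, for some $K$, at least one time step separates any choice from the $K$th choice after it.

Each state has a *level*, constant within an invocation and lower in a callee than in its caller. For a nonrecursive program we use the height of the subroutine in the call graph. Under bounded recursion we use minus the stack depth.

For a stationary deterministic policy $\pi$, let $V^\pi$ and $Q^\pi$ be the usual values, and put $G^\pi(\omega,a)=Q^\pi(\omega,a)-V^\pi(\omega)$. Suppose another policy $\sigma$, started at $\omega$, makes the choices $(\omega_n,a_n)$ at times $t_n$. Since $t_n\ge\lfloor n/K\rfloor$, telescoping gives the familiar identity [6]

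$$V^\sigma(\omega)-V^\pi(\omega)=E^\sigma\sum_{n\ge0}\beta^{t_n}G^\pi(\omega_n,a_n).\tag{1}$$

Hence $\pi$ is hierarchically optimal if and only if $G^\pi\le0$. (For "only if", change $\pi$ at one pair with $G^\pi>0$.) In that case $V^\pi=\max_aQ^\pi(\cdot,a)$, so $Q^\pi=Q^*$ satisfies the standard Bellman equation. By (1), every policy greedy for $Q^*$ is optimal.

## 3 Value Function Decomposition

Fix $\pi$. For a function $f$ on pairs, abbreviate $f(\omega,\pi(\omega))$ to $f(\omega)$.

Choose $a$ at $\omega$ and follow $\pi$ afterwards. Let $\omega'$ be the next choice or exit state of the same invocation, reached after $N$ steps. Let $\omega''$ be the choice state at which the caller resumes, reached after $N'$ steps in all. Cutting the reward sequence at $N$ and $N'$ gives $Q^\pi=Q_r^\pi+Q_c^\pi+Q_e^\pi$. By the Markov property, these components satisfy

$$Q_r(\omega,a)=\begin{cases}\bar r(\omega,a)&\text{if }a\in A_p,\\ Q_r(i_a(\omega))+Q_c(i_a(\omega))&\text{if $a$ is a call,}\end{cases}\tag{2}$$

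$$Q_c(\omega,a)=E\,\beta^N\,[Q_r(\omega')+Q_c(\omega')],\tag{3}$$

$$Q_e(\omega,a)=E\,\beta^{N'}\,[Q_r(\omega'')+Q_c(\omega'')+Q_e(\omega'')].\tag{4}$$

The bracket in (3) is zero at an exit state. A term is also zero if its state is never reached, as happens to $\omega''$ at the root.

## 4 State Abstraction

An abstraction consists of three partitions of the pairs, with maps $\chi_r,\chi_s,\chi_e$ that select a canonical member of each class. Pairs in a class share their choice point and their choice. The map $\chi_s$ acts on the state alone. We call states with the same image under $\chi_s$ *equivalent*, and a policy *abstract* if it agrees on equivalent states.

We adopt the convention that $\chi_e$ never lowers the level. This is automatic without recursion. With recursion, it amounts to taking a shallowest member of each class as canonical.

**Definition 1.** The abstraction is *compatible* with an abstract policy $\pi$ if the following hold.

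- **(R)** $\bar r$ is constant on $\chi_r$-classes.
- **(E)** $Q_e^\pi$ is constant on $\chi_e$-classes.
- **(S1)** The same call from equivalent states enters equivalent states.
- **(S2)** The same choice from equivalent states gives the same joint law for $N$ and the class of $\omega'$. Here all exit states count as one class.
- **(S3)** $\bar r$ is constant on $\chi_s$-classes.

The hypotheses of [1] give compatibility with every abstract policy. Conditions (R) and (E) are R- and E-equivalence. Condition (S1) expresses the first SSP condition, that a callee sees no feature its caller ignores.

Condition (S2) is the lumpability condition of Markov chain theory [7]. It follows from the second SSP condition, whose printed form equates each transition probability with a quantity that depends on $\omega$ only through its class. It also follows from the weaker form allowed in footnote 3 of [1]. That form is Dietterich's factorization [5] of the outcome of each primitive action or completed call, which we sum over the ignored features.

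Condition (S3) follows from the second and third SSP conditions. The fourth says that an optimal policy $\pi^*$ is abstract.

**Definition 2.** The *abstracted equations* for $\pi$ (Equations 4–7 of [1]) have three unknown functions:

- $q_r$, constant on $\chi_r$-classes of primitive pairs and on $\chi_s$-classes of calls;
- $q_c$, constant on $\chi_s$-classes;
- $q_e$, constant on $\chi_e$-classes.

The equations are (2)–(4), each imposed only at the canonical pairs of the function on its left.

In [1], the bracket of (3) is evaluated at $\chi_s(\omega')$. The first step of the proof shows that this makes no difference.

**Theorem 1 (Safe abstraction).** *If the abstraction is compatible with the abstract policy $\pi$, the abstracted equations for $\pi$ have exactly one solution, namely $(Q_r^\pi,Q_c^\pi,Q_e^\pi)$. In particular, for $\pi=\pi^*$ the sum $q_r+q_c+q_e$ solves the standard Bellman equation, and every policy greedy for it is hierarchically optimal.*

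*Proof.* Let $(q_r,q_c,q_e)$ be any solution. By (R), $q_r=\bar r$ at all primitive pairs. By (S3), and because $\pi$ is abstract, $q_r(\omega)+q_c(\omega)$ depends only on the class of $\omega$. By (S1) and (S2), both sides of (2) and (3) are then constant on $\chi_s$-classes. So these two equations hold at every pair. Let $d_r,d_c,d_e$ be the differences between the solution and the true components.

*Upward pass.* Suppose $d_r$ and $d_c$ vanish below some level. On that level, (2) gives $d_r=0$, and (3) becomes $d_c(\omega,a)=E\,\beta^Nd_c(\omega')$. Apply this identity $K$ times in succession. Either the invocation exits, contributing zero, or a time step passes. Thus $\max|d_c|\le\beta\max|d_c|$ on the level, and $d_c=0$ there. By induction, $d_r=d_c=0$ everywhere.

*Downward pass.* Suppose $d_e$ vanishes above some level. By (4), it vanishes at every canonical pair on or above that level, since $\omega''$ lies strictly higher. By (E), it is constant on $\chi_e$-classes, so it vanishes on the whole level. By induction, $d_e=0$ everywhere.

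*Existence.* The system is linear, with one equation per unknown. Setting all rewards to zero preserves compatibility and gives the homogeneous system. By the two passes, that system has only the zero solution, so the original system is solvable.

For $\pi=\pi^*$ the sum is $Q^{\pi^*}$, and Section 2 gives the remaining assertions. ∎

## 5 A Convergent Learning Algorithm

PHAM-SA [1] keeps tables $\hat r,\hat Q_c,\hat Q_e$, with one entry per class. It computes $\hat Q_r$ from (2) and sets $\hat Q=\hat Q_r+\hat Q_c+\hat Q_e$. Suppose a choice ends at $\omega'$ after $N$ steps, with discounted reward $R$. Its entries then move a fraction $\alpha$ of the way to the respective targets

$$R\ \ (\text{if }a\in A_p),\qquad \beta^N[\hat Q_r(\omega')+\hat Q_c(\omega')],\qquad \beta^N\hat Q_e(\omega').\tag{5}$$

At an exit state the last two targets are $0$ and $\beta^N\hat Q(o(\omega'))$, as (3) and (4) dictate. Both are zero on exit from the root. PHAM-SA fills in every suppressed choice, here and in (2), with the current greedy choice.

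Our variant fills them in with a stored abstract policy $\mu$, which is fixed during each *round*. Round $k$ proceeds as follows.

1. At each choice, explore uniformly with probability $k^{-2}$, and otherwise follow $\mu$.
2. Perform $k^6$ *sweeps* with $\alpha=k^{-5}$. A sweep updates each entry once, using the first pair of its class begun during that sweep.
3. Finally, draw a pair $(\omega,b)$ uniformly. If $\hat Q(\omega,b)>\hat Q(\omega,\mu(\omega))+1/k$, set $\mu$ to $b$ on the whole class of $\omega$.

The use of fixed-policy phases, a tolerance, and random improvement paths follows Arslan and Yüksel [3]. Measuring noise at the true values, as we do below, is a standard device [11].

**Theorem 2.** *Let the abstraction be compatible with every abstract policy, and let an optimal policy $\pi^*$ be abstract. Suppose that the program is nonrecursive and that every cycle in its control flow contains a primitive action. Suppose also that, from any state, uniformly random choices almost surely begin and complete every pair, with restarts between episodes. Then, from any initial tables and abstract policy, almost surely $\mu$ is eventually constant and hierarchically optimal, and $\hat Q\to Q^*$.*

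*Proof.* The exploration rule permits the same transitions as uniformly random choice, so by finiteness every sweep ends almost surely. By Theorem 1, the components of $Q^\mu$ fit in the tables. Call these the *true* tables, and let $\Delta$ be the current tables minus the true ones. For a target $y$, let $y^*$ be the target computed from the same transition using the true tables.

*A norm.* Give the choice points positive integer ranks $\rho$ that decrease along every zero-time step $\omega\to\omega'$. This is possible because such steps form no cycle. Add a constant to all ranks so that $\beta\rho_{\max}\le\rho_{\min}-1$. Then $\beta^N\rho(\omega')\le\rho(\omega)-1$ whenever $\omega'$ is a choice state.

Arrange the entries in blocks: first $\hat r$, then $\hat Q_c$ by rising level, then $\hat Q_e$ by falling level. Each target involves at most $D$ entries, for some constant $D$. At most one of them, the entry at $\omega'$, is in the block being updated, and the rest are in earlier blocks.

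Put $M=2D\rho_{\max}$, give an entry of rank $\rho$ in block $j$ the weight $w=M^j\rho$, and let $\|\Delta\|=\max|\Delta|/w$. With $\gamma=1-1/(2\rho_{\max})$, every update satisfies

$$|y-y^*|\le\big(M^j(\rho-1)+DM^{j-1}\rho_{\max}\big)\|\Delta\|\le\gamma w\|\Delta\|.\tag{6}$$

*Noise.* Let $\xi$ be $y^*$ minus the true value of the entry being updated. It is bounded. Without exploration, its mean given the history at the start of the choice would be zero. A first departure from $\mu$ at the $n$th choice inside a call has probability at most $k^{-2}$, and changes $y^*$ by $O(\beta^{\lfloor n/K\rfloor})$. Summing over $n$ shows that the conditional mean is $O(k^{-2})$.

For each entry, set $W=0$ at the start of the round, and let $W\leftarrow(1-\alpha)W+\alpha\xi$ at each update. Then $W$ is a combination of the $\xi$'s whose coefficients sum to at most 1 and whose squared coefficients sum to at most $\alpha$.

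Azuma's inequality [4] says that a sum of martingale differences bounded by $c_i$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sum c_i^2))$. Take $x=k^{-2}$. The centered part of $W$ then exceeds $k^{-2}$ in absolute value with probability at most $2e^{-ck}$, for a constant $c>0$. The round has $O(k^6)$ updates. By Borel–Cantelli, almost surely $\|W\|\le\delta=O(k^{-2})$ throughout every sufficiently late round.

*Evaluation.* The remainder $Z=\Delta-W$ obeys $Z\leftarrow(1-\alpha)Z+\alpha(y-y^*)$. Put $\eta=\gamma\delta/(1-\gamma)$. If $\|Z\|\le\eta+u$ with $u\ge0$, then by (6) an updated entry satisfies

$$|Z|/w\le(1-\alpha)(\eta+u)+\alpha\gamma(\eta+u+\delta)=\eta+(1-(1-\gamma)\alpha)\,u.$$

So the bound persists, and each sweep shrinks $u$ by the factor $1-(1-\gamma)\alpha$. Changing $\mu$ changes the true tables by a bounded amount. The error $e_k=\|\Delta\|$ after the sweeps of round $k$ therefore satisfies

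$$e_k\le O(k^{-2})+e^{-(1-\gamma)k}\,(e_{k-1}+O(1)).$$

Hence $e_k$ is bounded, and then $e_k=O(k^{-2})$. There are finitely many policies, so from some round onward the test in step 3 is *exact*: it succeeds if and only if $G^\mu(\omega,b)>0$.

*Improvement.* An exact test never changes an optimal $\mu$. If $\mu$ is not optimal, (1) with $\sigma=\pi^*$ gives a state with $G^\mu(\omega,\pi^*(\omega))>0$. Drawing that pair makes $\mu$ agree with $\pi^*$ on one more class. Let $L$ be the number of classes. From each $\mu$, some sequence of $L$ draws thus leads to an optimal policy under exact tests.

Divide the rounds into groups of $L$. Given the past, a group draws the sequence belonging to its initial policy with a fixed positive probability. Almost surely this happens infinitely often, hence at some time after the tests have become exact. From then on $\mu$ is constant and optimal. Throughout round $k$ we then have $\|\Delta\|\le\delta+\eta+e_{k-1}$, which tends to zero. So $\hat Q\to Q^*$. ∎

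## 6 A Counterexample for the Original Algorithm

Consider the following program, in which `h` returns the last action it took.

```lisp
(defun root ()
  (if (eq (call-subpham h) 'work)
      (call-subpham h)
      (pham-action 'pension)))

(defun h ()
  (choice m (pham-action 'wait))
  (choice s (pham-action 'work) (pham-action 'rest)))
```

Each action takes one step, and $\beta=1/2$. Work pays 12, the pension pays 29, and waiting and resting pay nothing. Write $s_1,s_2$ for the state at `s` in the first and second calls. Working is uniquely optimal at both. At $s_1$ it is worth $12+12/4=15$, against $14.5$ for resting.

Let $\chi_r$ and $\chi_s$ ignore the calling context inside `h`, and let $\chi_e$ ignore nothing. The abstraction is R- and E-equivalent, and satisfies the SSP conditions with the second in its factored form. It also satisfies the printed form of that condition for every transition that can occur. Imposing the printed form on impossible transitions too would force equivalent states to have identical successors. That would exclude this example, but also the taxi abstractions of [1].

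**Theorem 3.** *Run PHAM-SA on this example from zero tables. Let the $n$th update of each entry use the rate $\alpha_n\in[0,1]$, where $\alpha_n$ is deterministic and nonincreasing, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. Let exploration give every choice positive probability after every history. Then, with positive probability, the greedy choice at $s_1$ is eventually always `rest`.*

*Proof.* Let $X$ be the shared entry $\hat Q_c(m,\text{wait})$. The reward entries for waiting and resting stay zero. So do the $\hat Q_c$ entries at `s`, and the root's $\hat Q_c$ and $\hat Q_e$ entries after the first call. Also $\hat r(\text{work})\le12$ always. Consequently:

- $\hat Q(s_1,\text{work})\le12+\hat Q_e(s_1,\text{work})$, and the last entry has target $X/2$.
- $\hat Q(s_1,\text{rest})=\hat Q_e(s_1,\text{rest})$, which has target $\hat r(\text{pension})/2$.
- $X$ has target at most 6. In the first call its target is 0 whenever `rest` is greedy at $s_1$.

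Suppose the agent begins by resting in every episode. Then $X$ and $\hat Q_e(s_1,\text{work})$ stay zero, while $\hat r(\text{pension})\to29$ and $\hat Q_e(s_1,\text{rest})\to14.5$. After a fixed finite number of such episodes, an event of positive probability, the rate for $X$ is at most $1/2$ and

$$X\le4,\qquad \hat Q_e(s_1,\text{work})\le2,\qquad \hat r(\text{pension})>28,\qquad \hat Q_e(s_1,\text{rest})>14.$$

These inequalities make `rest` greedy at $s_1$. We show that they persist whatever the agent does next. While $X\le4$, the last three are preserved because their targets obey the same bounds.

In each episode, $X$ first moves toward 0 at some rate $\alpha\le1/2$. It is then updated at most once more, at a rate $\alpha'\le\alpha$, toward a target of at most 6. So it never exceeds

$$\max\{4,\ 4(1-\alpha)(1-\alpha')+6\alpha'\}\le\max\{4,\ 4-2\alpha+4\alpha^2\}=4.\qquad∎$$

The shared entry averages greedy choices that no single abstract policy makes: rest in one call and work in the other. This resembles the delusional bias of Lu, Schuurmans and Boutilier [8], although here the optimal values are exactly representable. Backing up an abstract policy removes the effect, and the example satisfies the hypotheses of Theorem 2.

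## 7 Conclusions and Future Work

The safety theorem of Andre and Russell rests on the order of dependence among the components. The two internal components are determined from the leaves upward, and the external one from the root downward. Greedy learning breaks this order, because the external component influences which choices are backed up into the internal ones.

Theorem 3 covers the usual decreasing rates with Boltzmann or $\epsilon$-greedy exploration. It does not exclude a specially designed schedule for the unmodified algorithm. The schedule in Theorem 2 was chosen for ease of proof, and an efficient convergent learner for these abstractions remains to be found.
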